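# The Price of Random Node Activation in Differentially Private Distributed Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Johansson and Shi proposed activating $k$ random nodes out of $n$ in each round, so that differentially private distributed optimization approaches centralized utility. We ask how often an eavesdropper may read the states of such a network before no algorithm can reach that utility. Suppose the states are read after each round with probability $p$. For $2\le k\le n^{1/3-\eta}$, a public schedule and polynomially many rounds, we determine the minimax utility loss under truncated concentrated privacy, up to constant factors. The result holds for every $p$, for convex and strongly convex problems with non-smooth regularizers. Centralized utility is attainable exactly when $p=O\big(k^{5/2}n^{-3/2}\sqrt{\log n/\log\log n}\big)$. Round-robin activation tolerates $p$ of order $k/n$, which is optimal among all schedules. Random activation therefore harms the privacy–utility tradeoff. For pairwise gossip it can multiply the optimal squared error by a factor of order $n\log\log n/\log n$.

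**Keywords:** Distributed optimization; differential privacy; randomized gossip; dual averaging; minimax lower bounds.

## 1 Introduction

Let each of $n$ nodes hold a dataset $D_i$ of $q$ samples. The nodes seek to solve the empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^m}\ F(x):=\frac1n\sum_{i=1}^n f_i(x)+h(x),\qquad f_i(x)=\frac1q\sum_{\xi\in D_i}l_i(x,\xi),\tag{1}$$

under a differential privacy (DP) constraint on every sample.

Liu, Johansson and Shi [1] treat (1) by distributed dual averaging. In each round a uniformly random set of $k=\iota n$ nodes is active, and the other nodes leave their states unchanged. Privacy is required for the whole trajectory of node states. The purpose of the sampling is to bring utility close to that of a trusted curator.

An eavesdropper who sees the whole trajectory is one extreme, and one who sees only the output is the other. We study the range between them. *If the node states are read in a random fraction $p$ of the rounds, what utility can the best algorithm attain, and does random activation help?*

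### 1.1 Related work

Centralized rates for private ERM are due to Bassily, Smith and Thakurta [2]. When all messages are public, the squared error grows by a factor $n$. Lowy and Razaviyayn [3] proved this up to logarithms for a broad class of protocols. Cai and Li [4] proved estimation lower bounds under unrestricted public interaction. Their model excludes secure aggregation and hidden shared state, both of which are allowed here. Ghazi et al. [5] bounded the error of aggregation over a fixed trust graph.

Noise that cancels across hidden links can recover centralized accuracy [6, 7, 8], and we borrow this device. Cyffers et al. [9] analyzed the privacy of randomized gossip against curious nodes. These works analyze particular algorithms.

Intrusions into internal state are the subject of pan-privacy [10]. For pure DP, protection against repeated intrusions at worst-case times reduces to local privacy [11]; see also [12]. Our intrusions occur at random times, and the state is spread over a network. To our knowledge, the optimal error has not been studied as a function of the intrusion rate and the activation schedule.

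Our lower bound uses the product structure of public transcripts [13] and the score argument behind the van Trees inequality and the score attack [14, 15]. The phase transition of random hypergraphs is classical [16], and we prove the estimates we need.

### 1.2 Contribution

Call the factor by which the optimal squared error exceeds the centralized one the *price*. Put

$$\tau=\frac n{k^2},\qquad \psi=\min\{1,p\tau\}^2,\qquad G_T=1+\frac{\log T}{\log(2+p\tau+\log T)}.\tag{2}$$

Table 1 lists the prices. Our lower bounds allow arbitrary interaction, private memory and computation within the active group. The upper bounds are attained by a masked form of dual averaging.

**Table 1.** Prices, up to constant factors.

| Setting | Price | Largest $p$ with bounded price |
|---|---|---|
| Trusted curator [2] | $1$ | – |
| All messages public [3, 4] | $n$ | – |
| Best schedule, $k\ge2$ (this work) | $1+p/\iota$ | $\iota$ |
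| Uniform schedule, $2\le k\le n^{1/3-\eta}$, polynomial horizon (this work) | $1+(p+\psi/G_n)/\iota$ | $n\iota^{5/2}\sqrt{\log n/\log\log n}$ |

Random groups need about $\tau$ rounds to link up into a large cluster. With probability about $\psi$, a given round lies between two readings that are closer than this, and its contribution is seen almost alone. Such pairs of readings can be rare and still dominate the privacy loss. An algorithm can gain a factor $G_n$ by using its data only in unusually well connected rounds, and we show that it cannot gain more.

The main new tool is Proposition 1. It splits the influence of a sample on the output into contributions of single rounds. These do not depend on the reading times, so they can be reweighted toward the readings most favorable to the eavesdropper.

### 1.3 Outline

Section 2 sets up the model. Section 3 gives the algorithm and the results, which are proved in Section 4. Section 5 concludes. The lemmas are proved in the appendices.

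## 2 Preliminaries

### 2.1 Basic setup

**Assumption 1.** Each $l_i(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^m$, and $h$ is proper, closed and convex. In the *convex case*, $\operatorname{dom}h$ lies in the ball of radius $R$ about the origin. In the *strongly convex case*, $h$ is $\mu$-strongly convex.

The utility loss of an output $\hat x\in\operatorname{dom}h$ is $\mathbb E F(\hat x)-F(x^*)$, where $x^*$ minimizes $F$. For a privacy parameter $\rho\in(0,1]$ and a price $\Gamma\ge1$, let

$$\alpha=\frac{m}{n^2q^2\rho},\qquad 
\mathcal E(\Gamma)=\begin{cases}LR\min\{1,\sqrt{\alpha\Gamma}\}&\text{(convex)},\\[2pt] (L^2/\mu)\min\{1,\alpha\Gamma\}&\text{(strongly convex)}.\end{cases}$$

The centralized rate is $\mathcal E(1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Conventional dual averaging

Given weights $a_b>0$, a parameter $\gamma\ge0$ and subgradient estimates $\zeta_b$, put $A_b=a_1+\dots+a_b$ and

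$$x_b=\arg\min_x\Big\{\Big\langle\sum_{s<b}a_s\zeta_s,x\Big\rangle+A_bh(x)+\frac\gamma2\|x\|^2\Big\},\qquad \hat x=\frac1{A_B}\sum_{b=1}^Ba_bx_b.\tag{3}$$

The following bound is standard [1, 17].

**Lemma 1.** Suppose $\mathbb E[\zeta_b\mid\text{past}]$ is a subgradient of $\frac1n\sum_if_i$ at $x_b$, and $\mathbb E\|\zeta_b\|^2\le V^2$. In the convex case, $a_b=1$ and $\gamma=V\sqrt B/R$ give utility loss at most $RV/\sqrt B$. In the strongly convex case, $a_b=b$ and $\gamma=0$ give at most $2V^2/(\mu B)$.

### 2.3 Threat model and DP

**Definition 1 (protocol).** A *schedule* $\mathbf S=(S_1,\dots,S_T)$ is a public, possibly random sequence of node sets, independent of the data. Each node has a private memory, and there is a public board. All of these start empty.

In round $t$ the group $S_t$ applies an arbitrary randomized map to its datasets, its memories, the board and $\mathbf S$. The map overwrites the group's memories and appends an entry to the board. Nothing else changes. The output is a function of the board and $\mathbf S$. A protocol is *online* if round $t$ does not use $S_{t+1},\dots,S_T$.

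**Definition 2 (privacy).** Fix $p\in(0,1]$. Each integer belongs to the set $\mathcal T$ of *snapshot times* with probability $p$, independently of everything else. The eavesdropper's *view* consists of $\mathbf S$, $\mathcal T$, the board, and all memories at the end of each round in $\mathcal T$.

Let $P,P'$ be the laws of the view on two datasets that differ in one sample. The protocol is:

- $(\varepsilon,\delta)$-DP if $P'(E)\le e^\varepsilon P(E)+\delta$ for all such pairs and all events $E$;
- $(\rho,\omega)$-tCDP, or truncated concentrated DP [18], if for all such pairs the Rényi divergences satisfy $D_\lambda(P'\|P)\le\lambda\rho$ for $1<\lambda\le\omega$.

We take $\omega\ge2$ throughout. For $\varepsilon\le1$ and $\delta\le1/2$, tCDP with $\omega=1+2\log(1/\delta)/\varepsilon$ and $\rho=\varepsilon/(2\omega)\asymp\varepsilon^2/\log(1/\delta)$ implies $(\varepsilon,\delta)$-DP [19].

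Algorithm 1 of [1], with the privacy definition used there, is an online protocol with $p=1$. Its states may be copied to the board at no cost. Its trajectory also determines the schedule, since almost surely the dual variable of a node changes exactly when that node is active.

## 3 Masked dual averaging and its optimality

### 3.1 Node subsampling and clusters

In the *uniform schedule* of [1], the $S_t$ are independent uniform $k$-subsets of the nodes. In the *round-robin schedule*,

$$S_t=\{o+t(k-1)+j \bmod n:\ 0\le j<k\},$$

so consecutive groups overlap. The offset $o$ is uniform and is redrawn in each phase of the algorithm below.

Within an interval of rounds, join two rounds if their groups intersect. The connected components are the *clusters* of the interval. The nodes of a cluster $\mathcal C$ are $S(\mathcal C)=\bigcup_{t\in\mathcal C}S_t$. Different clusters have disjoint node sets.

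### 3.2 Private dual averaging with masked subgradients

Each epoch has an accumulation phase and a read-out phase, both of $H=2Mdn^2$ rounds, where $M,d$ are integer parameters. Data are used only in a public set $I$ of *injection rounds* of the accumulation phase. Put $\phi=\mathbb E|I|/H$.

For the round-robin schedule, $M=d=1$ and every round injects.

For the uniform schedule there is a further parameter $J$. Cut the phase into *cells*, each made of $M$ consecutive *slots* of $2d$ rounds. A *path* consists of one even round from each slot of a cell, such that consecutive groups intersect. A *packing* is a set of $J$ paths with no common round, such that no node belongs to more than two of their $JM$ groups. In each cell that has a packing, choose one uniformly by public coins and put its rounds in $I$.

When $M=d=J=1$, the set $I$ is simply the set of even rounds, and the algorithm is online.

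**Algorithm 1.** For $b=1,\dots,B$:

1. Compute $x_b$ from the board by (3). Each node has a new register $z_i=0$. Let $g_i$ be the average over $D_i$ of fixed choices of subgradients at $x_b$. It is recomputed when needed and never stored.
2. In accumulation round $t$, put $v_t=\phi+\mathbf 1\{t\in I\}$. Draw independent $\nu_{i,t},\nu'_{i,t}\sim\mathcal N(0,I_m)$. Each $i\in S_t$ sets
$$z_i\leftarrow z_i+\mathbf 1\{t\in I\}\,g_i+\sigma\sqrt{v_t}\,\nu_{i,t}+2kH\sigma\Big(\nu'_{i,t}-\frac1k\sum_{j\in S_t}\nu'_{j,t}\Big).\tag{4}$$
3. In each read-out round, the active nodes post their registers.
4. Let $P_0$ be the probability that every node is active at some point of a read-out phase. If this has happened, set $\zeta_b=\sum_iz_i/(P_0k\phi H)$. Otherwise set $\zeta_b=0$.

Output $\hat x$ from (3).

The last term of (4) is a mask that cancels in the sum, as in [6, 7].

### 3.3 Privacy analysis

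The snapshots cut an accumulation phase into intervals, which we call *pieces*. For a piece $W$, let $N_i(W)$ count the injection rounds in $W$ that involve node $i$. Let $\mathcal C_i(W)$ be the cluster of $W$ containing these rounds, and write $v(\mathcal C)=\sum_{t\in\mathcal C}v_t$. The *exposure* of node $i$ is

$$Q_i=\sum_{W:\,N_i(W)>0}\frac{N_i(W)^2}{v(\mathcal C_i(W))}.$$

Since $N_i(W)\le v(\mathcal C_i(W))$, we have $Q_i\le H$.

**Theorem 1.** Suppose $\phi\ge1/n$, and $\mathbb EQ_i\le\iota^2\phi H\Gamma$ for all $i$ and some $\Gamma\ge1$. With

$$B=\lceil n^3(q^2+\omega^2)\rceil,\qquad \sigma^2=\frac{8BL^2\iota^2\phi H\Gamma}{kq^2\rho},$$

Algorithm 1 is $(\rho,\omega)$-tCDP.

### 3.4 Privacy–utility tradeoff

**Theorem 2.** Let Assumption 1 hold and $2\le k\le n$. In each of the following settings there is a $(\rho,\omega)$-tCDP protocol with at most $T_0=8n^6(q^2+\omega^2)$ rounds and utility loss $O(\mathcal E(\Gamma))$.

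1. For the round-robin schedule, $\Gamma=1+p/\iota$.
2. For the uniform schedule, $\Gamma=1+(p+\psi)/\iota$, and the protocol is online.
3. For the uniform schedule with $k\le n^{1/3-\eta}$, where $\eta\in(0,1/3)$, $\Gamma=1+(p+\psi/G_n)/\iota$. Here the implied constant depends on $\eta$.

**Theorem 3.** Fix the parameters and either case of Assumption 1. Call a protocol *private* if it is $(\rho,2)$-tCDP, or if it is $(\sqrt\rho,\delta)$-DP with $\delta\le c\min\{\rho,1/(nq)\}$. In each of the following settings there are a loss and a regularizer for which every private protocol has utility loss at least $c\,\mathcal E(\Gamma)$ on some dataset.

1. For any schedule with $|S_t|\le k$ and any $T$, $\Gamma=1+p/\iota$.
2. For the uniform schedule, $\Gamma=1+(p+\psi/G_T)/\iota$. In the $(\sqrt\rho,\delta)$-DP case we also require $\delta\le c/(n^2qT)$.

For $n\le T\le n^A$ we have $G_T\le AG_n$, so the two theorems match.

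**Corollary 1.** Fix $\eta$ and $A$. Let $2\le k\le n^{1/3-\eta}$ and $T_0\le T\le n^A$. Under the uniform schedule, the optimal worst-case utility loss of $(\rho,\omega)$-tCDP protocols is

$$\Theta\Big(\mathcal E\Big(1+\frac p\iota+\frac{\min\{1,pn/k^2\}^2}{\iota\,G_n}\Big)\Big).$$

Under the best schedule with groups of size $k$, it is $\Theta(\mathcal E(1+p/\iota))$ for all $2\le k\le n$ and $T\ge T_0$.

**Corollary 2.** In the setting of Corollary 1, the price of the uniform schedule is bounded if and only if

$$p=O\Big(\frac{k^{5/2}}{n^{3/2}}\sqrt{\frac{\log n}{\log\log n}}\Big).$$

For $k\ge n^{1/3}$, it is bounded if and only if $p=O(\iota)$.

*Proof.* In the first range, $\psi/G_n=O(\iota)$ forces $p\tau\le1$ for large $n$. Then $G_n\asymp\log n/\log\log n$, and the condition becomes $p=O(\sqrt{\iota G_n}/\tau)$. This also implies $p=O(\iota)$. In the second range, $p=O(\iota)$ is necessary by Theorem 3. It gives $\psi=O(k^{-2})=O(\iota)$, so Theorem 2(2) applies. ∎

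For example, take $k=2$ and $p=1/n$. Round-robin activation has bounded price, whereas uniform activation has price $\Theta(n\log\log n/\log n)$.

**Remark 1.** At the endpoint $p=1$ the price is of order $1/\iota$. For large $q$, the proof of Theorem 3 then gives

$$\mathbb E\|\hat x-x^*\|^2\ge \frac{c\,mL^2}{\iota n^2\mu^2q^2\varepsilon^2}.$$

Corollary 3 of [1] states the upper bound $O(m\iota^2L^2\log(1/\delta_0)/(\mu^2q^2\varepsilon^2))$, where $\delta_0$ is a per-round parameter. That bound is smaller when $\iota^3n^2\log(1/\delta_0)\ll1$, so in this range it cannot hold with $\delta$ as small as in Theorem 3. There is no formal conflict, because Theorem 1 of [1] leaves $\delta$ unspecified. Its proof uses amplification by node sampling, which requires the active set to be hidden.

## 4 Proofs of main results

### 4.1 Proof of Theorem 1

Give the eavesdropper an extra snapshot at the end of each accumulation phase. Condition on the schedule, the snapshot times and the injection sets. The view is then a function of the increments of the registers over the pieces.

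**Privacy of one piece.** Fix the earlier epochs. Changing a sample at node $i$ changes $g_i$ by a vector $u$ with $\|u\|\le2L/q$. It changes the increment of $z_i$ over a piece $W$ by $N_iu$, where $N_i=N_i(W)$. We produce the same change by shifting the Gaussian variables of the cluster $\mathcal C=\mathcal C_i(W)$.

First, for $t\in\mathcal C$ and $j\in S_t$, shift $\sigma\sqrt{v_t}\,\nu_{j,t}$ by $v_tN_iu/(k\,v(\mathcal C))$. These amounts sum to $N_iu$. The squared norm of the shift of the variables $\nu$ is

$$\frac{N_i^2\|u\|^2}{k\sigma^2v(\mathcal C)}.\tag{5}$$

Next, move all these amounts to node $i$ along a spanning tree of the node–round incidence graph of $\mathcal C$. For each tree edge $(j,t)$, shift $2kH\sigma\nu'_{j,t}$ by the signed flow into $j$. Flow is conserved at each round, so the centering in (4) does not alter these shifts. There are at most $kH$ edges, and each carries a vector of norm at most $N_i\|u\|$. Since $v(\mathcal C)\le2H$, the squared norm of the shift of the variables $\nu'$ is at most (5).

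Shifting a standard Gaussian vector by $y$ has Rényi divergence $\lambda\|y\|^2/2$. By data processing, the piece therefore contributes at most $\lambda$ times (5).

**Privacy after $B$ epochs.** Put $\bar Q=\iota^2\phi H\Gamma$. By adaptive composition [19], the conditional divergence of the view is at most

$$\frac{4\lambda L^2}{kq^2\sigma^2}\sum_bQ_i^{(b)}=\frac{\lambda\rho}{2B\bar Q}\sum_bQ_i^{(b)}.$$

The variables we conditioned on have the same law under both datasets, and the exposures $Q_i^{(b)}$ of the epochs are i.i.d. Hence

$$e^{(\lambda-1)D_\lambda(P'\|P)}\le\Big(\mathbb E\exp\frac{\lambda(\lambda-1)\rho\,Q_i}{2B\bar Q}\Big)^B.$$

The exponent is at most $1$, because $Q_i/\bar Q\le n^3$ and $B\ge n^3\omega^2$. Using $e^y\le1+2y$ on $[0,1]$ bounds the right side by $e^{\lambda(\lambda-1)\rho}$. ∎

### 4.2 Proof of Theorem 2

We need two facts about random groups, proved in Appendices B and C.

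**Lemma 2.** Let $k\ge2$. Let $S_1$ be a fixed $k$-set, and let $S_2,\dots,S_\ell$ be independent uniform $k$-sets. The cluster of round 1 has fewer than $\ell/16$ rounds with probability at most $3e^{-\ell/(96\tau)}$.

**Lemma 3.** Let $2\le k\le n^{1/3-\eta}$, with $n$ sufficiently large in terms of $\eta$. Put $Z=2+p\tau+\log n$, and suppose $M=\lfloor\eta\log n/(4\log Z)\rfloor\ge1$. With $d=\lfloor\min\{\tau,1/p\}/M\rfloor$ and $J=\lceil dZ^{-3M}\rceil$, we have $\phi\ge n^{-\eta}$.

We may assume $p\ge n^{-2}$. Indeed, discarding snapshots at random is post-processing, and all three prices are at most $3$ at $p=n^{-2}$. Thus $pH\ge1$, and the expected number of pieces is at most $1+pH\le2pH$.

**From exposure to utility.** Let $\Gamma$ be as in Theorem 1. If $\alpha\Gamma\ge1$, output a minimizer of $h$. Its loss is at most $2LR$ in the convex case and $L^2/(2\mu)$ in the strongly convex case.

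Otherwise run Algorithm 1. By symmetry, each node injects $\iota\phi H$ times on average, so $\zeta_b$ is unbiased. Also $P_0\ge1-ne^{-\iota H}\ge1/2$. The masks cancel, $\mathbb E|I|^2\le\phi H^2$, and $\mathbb E\sum_tv_t=2\phi H$. Therefore

$$\mathbb E\|\zeta_b\|^2\le\frac{2L^2}\phi+\frac{4m\sigma^2}{k\phi H}\le34BL^2\alpha\Gamma,$$

where we used $B\alpha\ge n\ge1/\phi$. Lemma 1 gives loss $O(\mathcal E(\Gamma))$. In all cases $Md\le n$, so the number of rounds is $2HB\le T_0$. It remains to bound $\mathbb EQ_i$.

**Round-robin schedule.** Each piece is a single cluster, with $v(W)=2|W|$. We have $\sum_jN_j(W)=k|W|$ and $N_j(W)\le2(1+\iota|W|)$. The random offset makes the nodes symmetric, so

$$\mathbb EQ_i\le\iota\,\mathbb E\sum_W(1+\iota|W|)\le\iota^2H(1+2p/\iota).$$

This proves part 1.

**Uniform schedule.** Assume that $M=d=1$ or $Md\le\min\{\tau,1/p\}$. Fix a piece $W$ of length $\ell$.

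By symmetry, an even round injects and involves $i$ with probability $2\phi\iota$. Different cells contribute independent amounts in $[0,2]$ to $N_i(W)$. Hence

$$\mathbb EN_i(W)^2\le4\phi\iota\ell+4(\phi\iota\ell)^2.\tag{6}$$

Condition on the even rounds and on $I$, and suppose $N_i(W)>0$. Apply Lemma 2 to one injection round of $i$ together with the odd rounds of $W$. These are at least $\ell/2$ rounds in all. It follows that $v(\mathcal C_i(W))\ge\phi\ell/32$, except with probability at most $3e^{-\ell/(192\tau)}$.

On the exceptional event we use the paths. For a chosen path $\mathcal P$ that meets $W$, let $N_{i,\mathcal P}\le2$ count the rounds of $\mathcal P\cap W$ involving $i$. The set $\mathcal P\cap W$ is connected, so it lies in $\mathcal C_i(W)$ whenever $N_{i,\mathcal P}>0$. By Cauchy–Schwarz,

$$\frac{N_i(W)^2}{v(\mathcal C_i(W))}\le\sum_{\mathcal P}\frac{N_{i,\mathcal P}^2}{|\mathcal P\cap W|}\le2\sum_{\mathcal P}\frac{N_{i,\mathcal P}}{|\mathcal P\cap W|}.$$

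The average of the right side over $i$ is $2\iota$ times the number of chosen paths meeting $W$. A cell has $2\phi d$ chosen paths on average, and at most $2+\ell/(2Md)$ cells meet $W$. Combining this with (6) and the symmetry of the nodes,

$$\mathbb EQ_i\le256\,\iota pH+128\,\iota^2\phi H+\frac{6\iota\phi}M\,\Sigma,\qquad \Sigma=\mathbb E\sum_W(4Md+|W|)e^{-|W|/(192\tau)}.$$

We bound $\Sigma$ in two ways. Since $Md\le1/p$, we have $\Sigma\le9H$. Also, the expected number of pieces of a given length $j<H$ is at most $Hp^2+2p\le3Hp^2$, so

$$\Sigma\le3Hp^2\sum_{j\ge1}(4Md+j)e^{-j/(192\tau)}+3He^{-H/(192\tau)}\le CHp^2\tau^2.$$

Here we used $\sum_je^{-yj}\le y^{-1}$, $\sum_jje^{-yj}\le y^{-2}$, $e^{-y}\le y^{-2}$ and $1/H\le p$. When $M=d=1$ we also used $4+j\le5j$. Thus $\Sigma\le CH\psi$, and

$$\mathbb EQ_i\le C\iota^2\phi H\Big(1+\frac1\iota\Big(\frac p\phi+\frac\psi M\Big)\Big).\tag{7}$$

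The choice $M=d=J=1$ has $\phi=1/2$ and proves part 2.

Part 3 follows from part 2 if $n$ is bounded or if the integer $M$ of Lemma 3 is zero, since $G_n$ is then bounded. Otherwise use the parameters of Lemma 3, for which $M\asymp G_n$. By (7), it suffices to show $pn^\eta\le\iota+\psi/M$ for large $n$.

- If $p\tau\le1$, then $\iota+\psi/M\ge2p\sqrt{n/(k^3M)}\ge pn^\eta$.
- If $p\tau>1$, then $p\tau\le Z\le n^{\eta/4}$ and $\tau\ge n^{1/3+2\eta}$, so $pn^\eta\le n^{-1/3}\le1/M$. ∎

### 4.3 Proof of Theorem 3

The first lemma, proved in Appendix D, supplies a well-behaved substitute for the likelihood ratio. Say that two laws $P,P'$ are *$\delta$-close* if one of the following holds:

- $\delta=0$ and $\chi^2(P'\|P)\le14\rho$;
- $\delta\le\rho$ and they satisfy the $(\sqrt\rho,\delta)$-DP inequality in both directions.

**Lemma 4.** Let $P,P'$ be $\delta$-close laws of a finite sequence of observations that agree at step $0$. There is a $P$-martingale starting at $0$ that does not move at steps where the two transition kernels coincide. Its final value $Y$ satisfies $\mathbb EY^2\le162\rho$, and for every bounded random vector $U$,

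$$\|\mathbb E'U-\mathbb EU-\mathbb E[YU]\|\le8\delta\sup\|U\|.$$

A *window* is an interval $(a,b]$ between consecutive points of $\mathcal T$. Its clusters are formed from its rounds in $\{1,\dots,T\}$. Let $W(t)$ be the window containing $t$. Then $|W(t)|+1$ is a sum of two independent geometric variables of mean $1/p$, so

$$\mathbb E|W(t)|\le\frac2p,\qquad \Pr(|W(t)|\le\ell)\ge(1-e^{-p\ell/2})^2\ge\frac{\min\{1,p\ell\}^2}{16}\tag{8}$$

for every integer $\ell\ge1$.

**Proposition 1.** Let $w_i(W)\ge0$ be bounded weights, determined by the node $i$, the interval $W$ and the schedule. Suppose that for some $K\le n$ and every round $t$, almost surely,

$$\mathbb E[w_i(W(t))\mid\mathbf S]=1\quad\text{for all }i\in S_t,\tag{9}$$

$$\mathbb E\Big[\max_{\mathcal C}\sum_{i\in S(\mathcal C)}w_i(W(t))^2\ \Big|\ \mathbf S\Big]\le K,\tag{10}$$

where $\mathcal C$ ranges over the clusters of $W(t)$. Put $\beta=1$ if all weights equal $1$, and $\beta=T\sup w$ otherwise.

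Then there are a loss and a regularizer with the following property. Every protocol whose neighboring views are $\delta$-close, with $\delta\le1/(12800\,nq\beta)$, has utility loss at least $c\,\mathcal E(n/K)$ on some dataset.

*Proof.* **Step 1: the instance.** Let $r=\min\{1,\sqrt{\alpha n/K}\}$, and note that $r\ge1/(nq)$. Samples lie in $\{0\}\cup\{\pm m^{-1/2}\}^m$. Take $l_i(x,\xi)=-L\langle x,\xi\rangle$. Let $h(x)=\mu\|x\|^2/2$ on the ball of radius $100rL/\mu$, and $h=\infty$ outside it. In the convex case choose $\mu=100rL/R$.

Measure $x$ in units of $L/\mu$. Then $x^*$ is the projection of the sample mean $\bar\xi$ onto the ball of radius $100r$, and the loss is at least $\frac{L^2}{2\mu}\mathbb E\|\hat x-x^*\|^2$. It suffices to find a prior under which $e_0^2:=\mathbb E\|\hat x-x^*\|^2\ge cr^2$.

**Step 2: revealing the view cluster by cluster.** Reveal $(\mathbf S,\mathcal T)$ at step $0$. Then treat the windows in order. In each window, reveal its board entries one at a time. If the window ends by time $T$, then reveal its final memories one cluster at a time. Every step $s\ge1$ thus belongs to a cluster $\mathcal C_s$ of a window $W_s$.

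We claim that the transition kernel of step $s$ depends on the data only through the nodes in $S(\mathcal C_s)$. The state at the start of a window is known. Given that state and the entries so far, the memories of different clusters are independent, and the law of each depends only on that cluster's data. This follows by induction on the rounds: a round acts on a single factor, and conditioning on its entry reweights only that factor. The claim follows.

**Step 3: reweighting the influence of a sample.** Fix a dataset $D$. Let $X_t$ consist of the schedule, the board and the memories after round $t$. For every possible value $X$, let $m_t(X)$ be the expected output when the protocol is continued from $X_t=X$ with data $D$. Define

$$\Delta_t=m_t(X_t)-m_{t-1}(X_{t-1}),\qquad U_i=\sum_{t=1}^Tw_i(W(t))\Delta_t.$$

The sum telescopes within each window, and $m_T=\hat x$. Hence $U_i$ is a function of the view. Moreover $\|U_i\|\le200r\beta$ and $\mathbb E_DU_i=0$.

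Let $D'$ differ from $D$ in one sample of node $i$. If $i\notin S_t$, round $t$ uses the same kernel under both datasets, so $\mathbb E_{D'}[\Delta_t\mid\mathbf S]=0$. The snapshot times are independent of the run. Therefore (9) gives

$$\mathbb E_{D'}U_i=\sum_t\mathbb E_{D'}\Delta_t=\mathbb E_{D'}\hat x-\mathbb E_D\hat x.\tag{11}$$

Let $\tilde\Delta_s$ be the martingale increments of $\hat x$ under $D$ in the filtration of Step 2. By the Markov property, the $\tilde\Delta_s$ and the $\Delta_t$ have the same sum over each window. So $U_i=\sum_sw_i(W_s)\tilde\Delta_s$ almost surely under $D$. Keep only the steps that involve node $i$:

$$\tilde U_i=\sum_{s:\ i\in S(\mathcal C_s)}w_i(W_s)\tilde\Delta_s.$$

By Step 2, the martingale of Lemma 4 moves only at these steps. Its final value $Y_{D'}$ therefore satisfies $\mathbb E_D[Y_{D'}U_i]=\mathbb E_D[Y_{D'}\tilde U_i]$. With (11), this gives

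$$\big\|\mathbb E_{D'}\hat x-\mathbb E_D\hat x-\mathbb E_D[Y_{D'}\tilde U_i]\big\|\le1600\,\delta\beta.\tag{12}$$

Write $K(W)$ for the maximum in (10). Given $(\mathbf S,\mathcal T)$, both families of increments are orthogonal, so their expected squared norms have the same sum over each window. Hence

$$\sum_i\mathbb E_D\|\tilde U_i\|^2\le\mathbb E_D\sum_sK(W_s)\|\tilde\Delta_s\|^2=\mathbb E_D\sum_tK(W(t))\|\Delta_t\|^2\le K\,\mathbb E_D\|\hat x-x^*\|^2.\tag{13}$$

The last step uses (10), the independence of $\mathcal T$ from the run, and $\sum_t\mathbb E_D\|\Delta_t\|^2\le\mathbb E_D\|\hat x-x^*\|^2$.

**Step 4: an accurate output responds to the data.** Draw $\theta\in[-\frac12,\frac12]^m$ with density $\varphi(\theta)=\prod_j2\cos^2(\pi\theta_j)$. This density vanishes on the boundary, and $\mathbb E\|\nabla\log\varphi\|^2=4\pi^2m$. Let $\Pi_\theta$ be the product law on $\{\pm1\}^m$ with mean $\theta$. Given $\theta$, each sample independently equals $0$ with probability $1-r$, and otherwise equals $y/\sqrt m$ with $y\sim\Pi_\theta$.

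Then $\mathbb E_\theta\bar\xi=r\theta/\sqrt m$ and $\mathbb E_\theta\|\bar\xi\|^2\le r^2/4+r/(nq)\le5r^2/4$. Since $\|\bar\xi-x^*\|\le\|\bar\xi\|^2/(400r)$, we have $\mathbb E_\theta\|\bar\xi-x^*\|\le r/320$.

We may assume $e_0\le r/20$. The polynomial map $g(\theta)=\mathbb E_\theta\hat x$ is then within $r/18$ of $r\theta/\sqrt m$ in $L^2(\varphi)$. Integration by parts yields

$$\mathbb E\operatorname{div}g\ge r\sqrt m-2\pi\sqrt m\cdot\frac r{18}\ge\frac{r\sqrt m}2.\tag{14}$$

**Step 5: a private output cannot respond much.** The score of $\Pi_\theta$ has coordinates $s_j(y)=(y_j-\theta_j)/(1-\theta_j^2)$. It has mean zero and covariance at most $\frac43I_m$. Consequently $\mathbb E_y\|s\|\le2\sqrt m$, and

$$\|\mathbb E_y[s(y)Y(y)]\|^2\le\tfrac43\,\mathbb E_yY(y)^2\tag{15}$$

for every scalar function $Y$.

Let $D^{ij,y}$ be $D$ with sample $j$ of node $i$ replaced by $y/\sqrt m$. Differentiating the law of one sample at a time gives

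$$\operatorname{div}g(\theta)=r\sum_{i=1}^n\sum_{j=1}^q\mathbb E_{D,y}\big\langle s(y),\ \mathbb E_{D^{ij,y}}\hat x-\mathbb E_D\hat x\big\rangle.$$

Substitute (12), noting that $\tilde U_i$ does not depend on $y$. By (15) and Cauchy–Schwarz, each summand is at most

$$C\sqrt\rho\,\big(\mathbb E_\theta\|\tilde U_i\|^2\big)^{1/2}+3200\sqrt m\,\delta\beta.$$

Sum over $i$ and $j$, average over $\theta$, and use (13) and the bound on $\delta$:

$$\mathbb E\operatorname{div}g\le Crq\sqrt{\rho nK}\,e_0+\frac{r\sqrt m}4.$$

Comparison with (14) gives $e_0^2\ge cm/(q^2\rho nK)=c\alpha n/K\ge cr^2$. ∎

**Proof of part 1.** A $(\rho,2)$-tCDP protocol has $\chi^2(P'\|P)\le e^{2\rho}-1\le7\rho$, so Proposition 1 applies to both kinds of private protocol. Take all weights equal to $1$. A cluster of $W$ has at most $\min\{n,k|W|\}$ nodes. By (8), condition (10) holds with $K=\min\{n,2k/p\}$, which proves part 1.

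For part 2 we need one more lemma, proved in Appendix E. Given integers $1\le\ell_2\le\ell_1$, call round $t$ *crowded* if $S_t\cap S_{t'}\ne\emptyset$ for some round $t'$ with $0<|t-t'|<\ell_2$.

**Lemma 5.** Let $\ell_1\le\tau/64$ and $\vartheta=\tau/(32\ell_2)$. With probability at least $1/2$, the uniform schedule has the following property: every cluster of every interval of length at most $\ell_1$ contains at most $2\log(4T)/\log\vartheta$ crowded rounds.

**Proof of part 2.** It suffices to obtain the term $\psi/(\iota G_T)$. If $\tau<128$, then $\psi\le128p$ and part 1 applies. Otherwise put

$$\ell_1=\Big\lceil\frac{\min\{\tau,1/p\}}{128}\Big\rceil,\qquad \ell_2=\Big\lceil\frac{\min\{\tau,1/p\}}{128\sqrt{G_T}}\Big\rceil,\qquad \pi_j=\Pr(|W(t)|\le\ell_j).$$

By (8), $\pi_1\ge c\psi$ and $\pi_2\ge c\psi/G_T$.

If $\ell_2=1$, no round is crowded. Otherwise $\vartheta\ge2\sqrt{G_T}\max\{1,p\tau\}$. Treating the cases $p\tau\ge\log T$ and $p\tau<\log T$ separately, we get $\log\vartheta\ge c\log(2+p\tau+\log T)$. So on the event of Lemma 5, every cluster of a window of length at most $\ell_1$ has at most $CG_T$ crowded rounds.

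Condition on this event. It is determined by the view and is independent of the data. Conditioning therefore at most doubles $\chi^2$, $\delta$ and the utility loss.

Define $w_i=w_i'+w_i''$, where

$$w_i'(W)=\frac1{\pi_1}\mathbf 1\{|W|\le\ell_1\text{ and }W\text{ contains a crowded round involving }i\},$$

$$w_i''(W)=\frac{\mathbf 1\{|W|\le\ell_2\}}{\pi_2}\sum_{\substack{t\in W\text{ not crowded}\\ i\in S_t}}\Big(1-\mathbb E[w_i'(W(t))\mid\mathbf S]\Big).$$

Each summand lies in $[0,1]$. In a window of length at most $\ell_2$, a round that is not crowded forms a cluster by itself. So the sum has at most one term, and if it has one then $w_i'(W)=0$.

We check (9) for $i\in S_t$. If $t$ is crowded, then $w_i''(W(t))=0$ and $w_i'(W(t))$ has mean $1$. If $t$ is not crowded, then $w_i''(W(t))$ supplies exactly the missing mean.

The same observations show that (10) holds with

$$K=\frac{CkG_T}{\pi_1}+\frac k{\pi_2}=O\Big(\frac{kG_T}\psi\Big).$$

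If $K>n$, the desired term is bounded and part 1 suffices. Otherwise $\sup w\le1/\pi_2\le n$, so $\beta\le nT$. Proposition 1 then gives the price $n/K\ge c\psi/(\iota G_T)$. ∎

## 5 Conclusion

We determined how the optimal utility of private distributed ERM depends on the activation ratio and on the rate at which node states are observed. Round-robin activation is optimal up to constants. Uniform activation of small groups can be worse by a polynomial factor, because two nearby snapshots catch the groups before they have linked up.

Some gaps remain. For online protocols, and for $k$ between $n^{1/3-\eta}$ and $\sqrt n$, our prices for the uniform schedule differ by a factor of at most $G_T=O(\log T)$. Under $(\varepsilon,\delta)$-DP there is a further factor $\log(1/\delta)$. We have not optimized the horizon $T_0$. Finally, the upper bounds concern the eavesdropper of Definition 2 and do not cover curious nodes, whereas the lower bounds apply to any stronger attacker.

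## References

[1] C. Liu, K. H. Johansson, Y. Shi. Distributed empirical risk minimization with differential privacy. arXiv:2302.10520, 2023.

[2] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

[3] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. arXiv:2106.09779, 2021.

[4] T. T. Cai, Y. Li. A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813, 2026.

[5] B. Ghazi, R. Kumar, P. Manurangsi, S. Wang. Differential privacy on trust graphs. arXiv:2410.12045, 2024.

[6] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022.

[7] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. ICML, 2024.

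[8] C. Sabater, S. Ben Mokhtar, J. Ramon. Dropout-robust mechanisms for differentially private and fully decentralized mean estimation. arXiv:2506.03746, 2025.

[9] E. Cyffers, M. Even, A. Bellet, L. Massoulié. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS, 2022.

[10] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS, 2010.

[11] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT, 2020.

[12] V. Feldman, A. McMillan, G. N. Rothblum, K. Talwar. Local pan-privacy for federated analytics. arXiv:2503.11850, 2025.

[13] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO, 2008.

[14] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[15] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

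[16] J. Schmidt-Pruzan, E. Shamir. Component structure in the evolution of random hypergraphs. *Combinatorica*, 1985.

[17] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[18] M. Bun, C. Dwork, G. N. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.

[19] I. Mironov. Rényi differential privacy. CSF, 2017.

## A Proof of Lemma 1

Let $\Psi_b$ be the function minimized in (3). It is $(\mu A_b+\gamma)$-strongly convex, with $\mu=0$ in the convex case. Put $\Phi_b=\min_x\{\Psi_b(x)+a_b\langle\zeta_b,x\rangle\}$ and $\Phi_0=0$. Strong convexity and $\Psi_b(x_b)\ge\Phi_{b-1}+a_bh(x_b)$ give

$$\Phi_b\ge\Phi_{b-1}+a_b\big(\langle\zeta_b,x_b\rangle+h(x_b)\big)-\frac{a_b^2\|\zeta_b\|^2}{2(\mu A_b+\gamma)}.$$

Sum over $b$, bound $\Phi_B$ by evaluating at $x^*$, and take expectations. By convexity,

$$A_B\,\mathbb E[F(\hat x)-F(x^*)]\le\frac\gamma2\|x^*\|^2+\sum_{b=1}^B\frac{a_b^2V^2}{2(\mu A_b+\gamma)}.$$

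Substituting the parameters gives both bounds. ∎

## B Proof of Lemma 2

Put $u=\ell/\tau=\iota k\ell$. The bound is trivial for $u<96$, so assume $u\ge96$.

Explore the cluster $\mathcal C$ of round 1, starting with that round and its nodes discovered. To process a discovered node, test each undiscovered round for membership of that node. A positive test discovers the round and all its nodes. Stop with *success* as soon as at least $\ell/2$ rounds or at least $n/2$ nodes are discovered. Stop with *failure* if all discovered nodes are processed before that.

Given the history, a tested group is a uniform $k$-subset of the nodes for which it has not yet been tested. These include all undiscovered nodes, of which there are more than $n/2$. The test is positive with probability at least $\iota$. Given that it is positive, the number $X\le k-1$ of new nodes has mean at least $(k-1)/2$. Hence $X\ge(k-1)/4\ge k/8$ with conditional probability at least $1/3$.

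Let $\kappa=\iota\ell/12$, so that $\kappa k/8\ge1$. Each test satisfies $\mathbb Ee^{-\kappa X}\le1-\frac\iota3(1-e^{-1})\le e^{-\iota/6}$. Thus

$$\exp\big(\tfrac\iota6\cdot\#\text{tests}-\kappa\cdot\#\text{discovered nodes}\big)$$

is a supermartingale that starts at $e^{-u/12}$. At failure there have been at least $\ell/2$ tests per discovered node, so its value is at least $1$. Failure therefore has probability at most $e^{-u/12}$.

On success, either $|\mathcal C|\ge\ell/2$ or $|S(\mathcal C)|\ge n/2$. Consider the second case. If $k\ell\le8n$, then $|\mathcal C|\ge n/(2k)\ge\ell/16$. If $k\ell>8n$ and $|\mathcal C|<\ell/4$, then at least $3\ell/4$ of the random groups avoid some set of at least $n/2$ nodes. By a union bound and $k\ge2$, this has probability at most

$$2^n2^\ell2^{-3k\ell/4}\le2^{-k\ell/8}\le e^{-u/12}.$$

The total is at most $2e^{-u/12}$. ∎

## C Proof of Lemma 3

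We have $M\le Z$, $Z^M\le n^{\eta/4}$ and $\tau\ge n^{1/3+2\eta}$. For large $n$, it follows that $Z\ge48$ and $\tau/(2Z^2)\le d\le\tau$.

Put $J_j=\lceil dZ^{-3j}\rceil$ for $1\le j\le M$. For large $n$,

$$J_j\ge n^{1/3},\qquad J_{j+1}\le2Z^{-3}J_j,\qquad \sum_jJ_j\le\tau/4.$$

Scan the $d$ even rounds of each slot in turn, accepting rounds until $J_j$ have been accepted in slot $j$. The set $E$ of nodes in accepted groups always has size at most $k\tau/4=n/(4k)$.

In slot 1, accept a round if its group avoids $E$. This has conditional probability at least $3/4$.

In slot $j+1$, call a node *available* if it lies in exactly one accepted group, and that group belongs to slot $j$ and has no successor yet. Accept a round if its group meets $E$ in a single node and that node is available. The round becomes the successor of that node's group. Until the quota is met, there are at least $(k-1)J_j/2$ available nodes. So the conditional acceptance probability is at least

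$$\frac{(k-1)J_j}2\cdot\frac kn\cdot\frac34\ge\frac{J_j}{6\tau}.$$

In every slot, $d$ times this lower bound on the acceptance probability is at least twice the quota. By the Chernoff bound, some quota is missed with probability at most $Me^{-n^{1/3}/4}\le1/2$.

Otherwise the $J$ accepted rounds of the last slot, with their predecessors, form a packing. Hence $\phi\ge J/(4d)\ge n^{-3\eta/4}/4\ge n^{-\eta}$. ∎

## D Proof of Lemma 4

Let $\Lambda_s\in[0,\infty]$ be the likelihood ratio of $P'$ to $P$ after step $s$. In the $\chi^2$ case, take $Y_s=\Lambda_s-1$.

In the other case put $\varepsilon=\sqrt\rho\le1$. Let $E$ be the event that some $\Lambda_s$ exceeds $4$. Then $P(E)\le P'(E)/4$ and $P'(E)\le eP(E)+\delta$, so $P'(E)\le4\delta$.

Define $Z_s=\Lambda_s\mathbf 1\{\max_{j\le s}\Lambda_j\le4\}$. This is a $P$-supermartingale with values in $[0,4]$. Its final value $Z$ is the density of $P'(\cdot\cap E^c)$ with respect to $P$. Write its Doob decomposition as $Z_s=1+Y_s-A_s$, and let $Y,A$ denote final values. None of these processes moves at a step where the kernels coincide.

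We have $\mathbb EA=P'(E)\le4\delta$ and

$$\mathbb E'U-\mathbb EU-\mathbb E[YU]=\mathbb E'[U\mathbf 1_E]-\mathbb E[AU].$$

This proves the bound $8\delta\sup\|U\|$.

It remains to bound $\mathbb EY^2$. The process $A_s$ is predictable, and the conditional mean of $A-A_{s-1}$ after step $s-1$ is at most $Z_{s-1}\le4$. Therefore

$$\mathbb EA^2\le2\,\mathbb E\sum_s(A_s-A_{s-1})(A-A_{s-1})\le8\,\mathbb EA\le32\delta.$$

Applying the DP inequalities to the events $\{Z>e^\varepsilon\}$ and $\{Z<e^{-\varepsilon}\}$ gives $\mathbb E(Z-e^\varepsilon)_+\le\delta$ and $\mathbb E(e^{-\varepsilon}-Z)_+\le5\delta$. Let $\bar Z$ be $Z$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $|\bar Z-1|\le2\varepsilon$. Also $|Z-\bar Z|\le3$, so $\mathbb E(Z-\bar Z)^2\le18\delta$. Since $Y=(\bar Z-1)+(Z-\bar Z)+A$,

$$\mathbb EY^2\le3(4\varepsilon^2+18\delta+32\delta)\le162\rho.\qquad∎$$

## E Proof of Lemma 5

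Form a graph on all $T$ rounds by joining two rounds if their groups intersect and they are less than $\ell_1$ apart. Call an edge *short* if its ends are less than $\ell_2$ apart. Give each rooted subtree of this graph the weight $\vartheta^{\#\text{short edges}}$.

A candidate rooted tree with $j$ edges is specified by its root, one of at most $4^j$ plane tree shapes, and a signed time gap for each edge. Two uniform groups intersect with probability at most $1/\tau$. Removing leaves one at a time shows that a candidate on distinct rounds is present with probability at most $\tau^{-j}$. The expected total weight is therefore at most

$$T\sum_{j\ge0}\Big(\frac{4(2\ell_1+2\ell_2\vartheta)}\tau\Big)^j\le2T.$$

By Markov's inequality, with probability at least $1/2$ no subtree has more than $\log(4T)/\log\vartheta$ short edges.

Now take a cluster of an interval of length at most $\ell_1$, and suppose it has $j$ crowded rounds. Add to it a short edge at each crowded round, together with the other end of that edge. The result is a connected subgraph whose short edges cover at least $j$ vertices. Its short edges thus contain a forest with at least $j/2$ edges, and this forest extends to a spanning tree. Hence $j\le2\log(4T)/\log\vartheta$. ∎
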